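\documentclass[11pt,letterpaper]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb R}
\newcommand{\PP}{\mathbb P}
\newcommand{\T}{^{\mathsf T}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\df}{\mathrm{df}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\title{Uniform Conditioning of Global Minimizers of Nonconvex $\ell_p$ Least Squares with Gaussian Designs}
\author{Claude}
\date{Autonomous unpublished manuscript}

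\begin{document}

\maketitle

\begin{abstract}
We study global minimizers of least squares with the penalty $\lambda\|x\|_p^p$, $0<p<1$. In one dimension, the active branch of the proximity operator is known to be uniformly well-conditioned. We prove a high-dimensional counterpart for Gaussian designs. Suppose that the numbers of measurements and unknowns are proportional, that the signal and the noise do not depend on the design, that the signal has a bounded empirical moment of some order $q>2(3+p)/(1-p)$, and that the noise has bounded mean square. Then, outside an event of exponentially small probability, the Hessian on the support of every nonzero global minimizer has its whole spectrum between two positive constants. This holds simultaneously for all $\lambda$ in a given compact subset of $(0,\infty)$. The constants do not depend on the dimension, although the lower one is not explicit. The sampling ratio is arbitrary, and no sparsity, uniqueness, or replica symmetry is assumed. The proof compares two exponents. A zero of a Mellin transform forces a nearly flat direction to have heavy tails, whereas an entropy bound for near-minimizers forces lighter tails. In the same model, we show that the scalar sensitivity bound $1/(1-p/2)$ holds on average over the support, up to a small error, and that proximal gradient converges locally at a dimension-free rate. For deterministic designs, a bound on the condition number of the active Gram matrix implies uniform conditioning if and only if that bound is below $2/p$.
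\end{abstract}

\section{Introduction}

The $\ell_p$ penalty with $0<p<1$ is a standard way to obtain sparse estimates without the bias of the $\ell_1$ norm. For a design $A\in\R^{m\times n}$ and data $b\in\R^m$, the estimator is a global minimizer of
\begin{equation}\label{eq:F}
 F_\lambda(x)=\tfrac12\|Ax-b\|^2+\lambda\|x\|_p^p .
\end{equation}
Computing it is strongly NP-hard in general \cite{CGWY}, and it jumps as $\lambda$ varies \cite{YA}. Between jumps, its sensitivity to the data and the local speed of first-order methods are governed by the \emph{reduced Hessian}
\begin{equation}\label{eq:H}
 H=A_S\T A_S-\lambda p(1-p)\diag\bigl(|x_i|^{p-2}\bigr)_{i\in S},
\end{equation}
where $S$ is the support of the minimizer $x$. The two terms in \eqref{eq:H} have opposite signs, and the question is whether they can nearly cancel.

When $n=1$ and $A=1$, problem \eqref{eq:F} defines the proximity operator of $\lambda|\cdot|^p$ \cite{CSS}. Shen and Yu \cite{SY} emphasized that this operator is activated strictly before the saddle--node of its stationarity equation is reached. They proved that $1-p/2\le H<1$ on the entire active branch, and they based their error certificates on this uniform conditioning. We ask whether the same principle holds for the regression problem in which the proximity operator is used.

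For general $A$, the matrix $H$ is positive semidefinite at every local minimizer \cite{CXY}. Hu, Li, Meng, and Yang \cite[Theorem~3.2]{HLMY} showed that it is in fact positive definite, because the fourth derivative of $|t|^p$ is negative. Their argument gives no lower bound. Explicit convergence rates, such as those of Zeng, Lin, and Xu \cite{ZLX}, assume that the smallest eigenvalue of $A_S\T A_S$ exceeds the largest concavity of the penalty. At a global minimizer this is automatic if the condition number of $A_S\T A_S$ is below $2/p$, but that requirement is severe. For $p=\frac12$, a fixed set of $k$ Gaussian columns violates it asymptotically as soon as $k/m>\frac19$. The statistical theory of concave penalties likewise works under sparsity and restricted eigenvalue conditions \cite{ZZ}.

When $k$, $m$, and $n$ are all comparable, the Lasso with a Gaussian design is understood rigorously \cite{BM}. For $p<1$, general descriptions of the global minimizer in this regime rest on the replica method \cite{KWT,ZMWWL}. Nor does randomness by itself suggest a spectral gap: in spherical spin glasses with full replica symmetry breaking, the Hessian at near-ground states has eigenvalues close to zero \cite{Sellke}. To the best of our knowledge, no dimension-free lower bound for \eqref{eq:H} was known at general sampling ratios and noise levels.

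We consider $b=Ax^0+\xi$ with a Gaussian matrix $A$. The ratio $m/n$ and the parameter $\lambda$ lie in compact subsets of $(0,\infty)$. The vectors $x^0$ and $\xi$ are fixed, $x^0$ has a bounded empirical moment of order $q>2(3+p)/(1-p)$, and $\xi$ has bounded mean square (Assumption~\ref{ass:model}). Our results are the following.

\begin{itemize}
\item In this model, with probability at least $1-Ce^{-cn}$, every nonzero global minimizer satisfies $c\,\Id\preceq H\preceq C\,\Id$, simultaneously for all $\lambda$ in the given range (Theorem~\ref{thm:main}). The signal need not be sparse or recoverable. The constant $c$ comes from a compactness argument and is not explicit.
\item In the same model, all but boundedly many active coordinates approximately obey the threshold and sensitivity bounds of the scalar proximity operator, with a renormalized parameter. The local divergence of the fitted values lies between $k$ and $(1/(1-p/2)+\eps)k+C_\eps$, where $k=|S|$ (Theorem~\ref{thm:scalar}).
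\item In the same model, proximal gradient converges linearly near every nonzero global minimizer, with a rate and a radius that do not depend on the dimension (Corollary~\ref{cor:pg}).
\item Among all deterministic problems in which $A_S\T A_S$ has condition number at most $\kappa$, the infimum of $\lambda_{\min}(H)/\lambda_{\min}(A_S\T A_S)$ at global minimizers is exactly $\max\{1-p\kappa/2,0\}$ (Theorem~\ref{thm:kappa}). Thus the Gaussian result does not follow from bounds on the extreme singular values of $A_S$.
\end{itemize}

The idea of the proof is as follows. Suppose that a unit eigenvector $v$ of $H$ has a very small eigenvalue. Global optimality along the line $x+tv$ forces $v$ to have heavy tails. Roughly, a fraction $\delta$ of its coordinates must carry squared norm at least $\delta^{\sigma}$, where
\begin{equation}\label{eq:sigma}
 \sigma:=\frac{1+p}{3+p}
\end{equation}
is determined by a zero of a Mellin transform. On the other hand, if $\delta n$ columns of $A$ are hidden, then the minimizer can still be located approximately from about $\sqrt\delta\,n$ additional bits. This limits the squared norm on those coordinates to about $\delta^{1/2}$. The two conclusions are incompatible because $\sigma<\frac12$ for every $p<1$.

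Several ingredients adapt known ideas. Section~\ref{sec:mellin} is a nonlocal, quantitative version of the fourth-derivative argument in \cite{HLMY}. The resolvent calculations follow Marchenko and Pastur \cite{MP} and Silverstein and Choi \cite{SC}. Bounding the size of a near-optimal set by rotating the Gaussian disorder is a device found in Ding, Eldan, and Zhai \cite{DEZ}. Removing columns is the cavity, or leave-out, method, used for convex regression in \cite{EBBLY}. In the convex case the minimizer is stable under such a removal. Here it may jump, and an entropy bound takes the place of stability.

Section~\ref{sec:prelim} introduces the model. Section~\ref{sec:mellin} proves the deterministic curvature inequalities, and Section~\ref{sec:gauss} proves three estimates for Gaussian designs. Section~\ref{sec:main} combines them into the main theorem. Section~\ref{sec:cons} gives the consequences and the deterministic threshold, and Section~\ref{sec:concl} collects final remarks.

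\section{Preliminaries and Threshold Structure}\label{sec:prelim}

We write $\|\cdot\|$ for the Euclidean and operator norms and $\|\cdot\|_F$ for the Frobenius norm. The columns of $A$ are $a_1,\dots,a_n$, and $r(y):=Ay-b$. A vector indexed by a subset of $\{1,\dots,n\}$ is extended by zero when necessary.

\subsection{Scalar Thresholds and the Reduced Hessian}

Set
\[
 \rho_{p,\lambda}:=\bigl(2\lambda(1-p)\bigr)^{1/(2-p)},\qquad
 \tau_{p,\lambda}:=\frac{2-p}{2(1-p)}\rho_{p,\lambda}.
\]
By \cite{CSS}, $\prox_{\lambda|\cdot|^p}(y)$ equals $0$ for $|y|<\tau_{p,\lambda}$ and $\{0,\sgn(y)\rho_{p,\lambda}\}$ for $|y|=\tau_{p,\lambda}$. For $|y|>\tau_{p,\lambda}$ it equals $\sgn(y)x_+(|y|)$, where $x_+(|y|)>\rho_{p,\lambda}$ is the larger root of $x+\lambda px^{p-1}=|y|$. The conditioning result of \cite{SY} states that
\begin{equation}\label{eq:scalar-cond}
 1<x_+'(y)\le\frac1{1-p/2}\qquad(y\ge\tau_{p,\lambda}).
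\end{equation}

For a nonzero $x\in\R^n$ with support $S$ and $k=|S|$, define
\[
 Q:=A_S\T A_S,\qquad d_i:=\lambda p(1-p)|x_i|^{p-2},\qquad
 w_i:=d_ix_i^2,\qquad D:=\diag(d_i)_{i\in S}.
\]
Thus $H=Q-D$. We denote its eigenvalues by $\theta_1\le\dots\le\theta_k$. A global minimizer satisfies
\begin{equation}\label{eq:stat}
 a_i\T r(x)=-\lambda p\,\sgn(x_i)|x_i|^{p-1}\qquad(i\in S).
\end{equation}
Whenever \eqref{eq:stat} holds and $h$ is supported in $S$, we have the exact expansion
\begin{equation}\label{eq:expand}
 F_\lambda(x+h)-F_\lambda(x)=\tfrac12h\T Hh-\sum_{i\in S}w_i\,\chi(h_i/x_i),
 \qquad
 \chi(s):=\frac{1+ps-|1+s|^p}{p(1-p)}-\frac{s^2}2 .
\end{equation}
Note that $\chi(0)=0$, $\chi'(s)=O(s^2)$ near zero, and $\chi(-1)=\frac1p-\frac12$. Taking $h=-x_ie_i$ gives a familiar type of lower bound on the entries of a global minimizer (cf.\ \cite{CXY}):
\begin{equation}\label{eq:d-bound}
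 d_i\le\tfrac p2\|a_i\|^2\qquad(i\in S).
\end{equation}
For the scalar problem at activation, $x=\rho_{p,\lambda}$ is a global minimizer with $d_1=p/2$. In that case \eqref{eq:expand} gives
\begin{equation}\label{eq:chi-bound}
 \chi(s)\le\bigl(\tfrac1p-\tfrac12\bigr)s^2\qquad(s\in\R).
\end{equation}

\subsection{The Gaussian Model}

\begin{assumption}\label{ass:model}
The numbers $p\in(0,1)$, $B\ge1$, and $q>2(3+p)/(1-p)$ are fixed. The entries of $A\in\R^{m\times n}$ are independent $N(0,1/m)$ variables, and $b=Ax^0+\xi$ for deterministic vectors $x^0\in\R^n$ and $\xi\in\R^m$. Moreover,
\[
 B^{-1}\le\frac mn\le B,\qquad \|x^0\|_q\le Bn^{1/q},\qquad
 \|\xi\|\le B\sqrt n,\qquad B^{-1}\le\lambda\le B .
\]
\end{assumption}

The noise may vanish. Random $x^0$ and $\xi$ that are independent of $A$ are covered by conditioning, on the event that they satisfy these bounds.

In this model, $c$ and $C$ denote positive constants that depend only on $p,q,B$ and may change from line to line. A parameter in the subscript indicates further dependence. A statement holds \emph{with high probability} if it fails with probability at most $C'e^{-c'n}$. Here $C',c'>0$ may depend on $p,q,B$ and on the parameters fixed in the statement, but not on $m,n,x^0,\xi$. In proving such a statement we may assume that $n$ is large.

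We use four standard facts; see \cite[Chapters 4--7]{Vershynin}.
\begin{enumerate}
\item[(G1)] If $f$ is an $L$-Lipschitz function of a standard Gaussian vector, then $\PP(|f-\mathbb Ef|>t)\le2e^{-t^2/(2L^2)}$.
\item[(G2)] (Sudakov's inequality.) If $N$ variables of a centered Gaussian process are at mutual $L^2$ distance at least $t$, then the expected supremum of the process is at least $ct\sqrt{\log N}$.
\item[(G3)] For a fixed index set $I$ and a fixed matrix $M$ with $m$ rows,
\[
 \PP\Bigl(\|A_I\T M\|>\|M\|\bigl(\sqrt{|I|}+\sqrt{\rank M}+t\bigr)/\sqrt m\Bigr)\le2e^{-t^2/2}.
\]
\item[(G4)] For a fixed $I$ and a fixed symmetric $m\times m$ matrix $M$, put $W=A_I\T MA_I-m^{-1}(\tr M)\Id$. Then
\begin{align*}
 \PP(\|W\|>t\|M\|)&\le2\cdot9^{|I|}e^{-cm\min\{t,t^2\}},\\
 \PP(\|W\|_F>t\|M\|)&\le2\cdot5^{|I|^2}e^{-cm\min\{t,t^2\}}.
\end{align*}
\end{enumerate}
The last fact is the Hanson--Wright inequality for $\tr(XW)$ with $\|X\|_F=1$, followed by a union bound over a net.

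By (G3), (G4), and a union bound, there are constants $C_0,\eps_0>0$ such that the event
\[
 \mathcal E_0:\qquad \|A\|\le C_0,\qquad
 \|A_T\T A_T-\Id\|\le\tfrac14\quad\text{whenever }|T|\le\max\{1,\eps_0n\},
\]
has high probability.

\begin{lemma}[A priori bounds]\label{lem:apriori}
Under Assumption~\ref{ass:model}, there are constants $\rho,c_1,C_1>0$ such that, on $\mathcal E_0$, every nonzero global minimizer $x$ of $F_\lambda$ has the following properties.
\begin{enumerate}
\item[(i)] $d_i\le\frac58$ and $|x_i|\ge\rho$ for all $i\in S$.
\item[(ii)] $\|x\|_p^p\le Cn$, $\|x\|\le C\sqrt n$, and $\|x-x^0\|\le C_1\sqrt n$.
\item[(iii)] $Q+D\succeq c\,\Id$.
\item[(iv)] If $k\le\eps_0n$, then $H\succeq\frac18\Id$. If $k>\eps_0n$, then $\|r(x)\|\ge2c_1\sqrt n$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (i) follows from \eqref{eq:d-bound} and $\|a_i\|^2\le\frac54$. Since $F_\lambda(x)\le F_\lambda(x^0)\le Cn$, we have $\|x\|_p^p\le Cn$ and $\|Ax\|\le C\sqrt n$. Choose a constant $L$ so large that $T:=\{i:|x_i|>L\}$ has at most $\eps_0n/2$ elements. For every $h\in\R^n$ we have $\|h_T\|\le2\|A_Th_T\|$, and hence
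\[
 \|h\|\le C\bigl(\|Ah\|+\|h_{T^c}\|\bigr).
\]
Taking $h=x$ proves (ii). Taking $h$ supported in $S$, and using $d_i\ge c$ on $S\setminus T$, proves (iii).

If $k\le\eps_0n$, then $Q\succeq\frac34\Id$ and $D\preceq\frac58\Id$. Otherwise $|S\setminus T|\ge\eps_0n/2$, and \eqref{eq:stat} gives $|a_i\T r(x)|\ge c$ on $S\setminus T$. Thus $C_0\|r(x)\|\ge\|A\T r(x)\|\ge c\sqrt n$.
\end{proof}

\section{A Mellin Identity and Curvature along Lines}\label{sec:mellin}

In this section, we compare a global minimizer $x$ with the points $x\pm th$ at all scales $t$. The comparison is governed by the kernel
\[
 K(s):=\frac{\chi(s)+\chi(-s)}{s^2}
 =\frac{2-(1+s)^p-|1-s|^p}{p(1-p)s^2}-1\qquad(s>0),
\]
with $K(0):=0$. The binomial series gives
\begin{equation}\label{eq:K-series}
 K(s)=\sum_{l\ge1}\kappa_ls^{2l}\quad(0\le s\le1),\qquad
 \kappa_l:=-\frac{2}{p(1-p)}\binom p{2l+2}>0,
\end{equation}
and $\kappa_1=(2-p)(3-p)/12\ge\frac16$. On $[1,\infty)$, the function $s^2K(s)$ is strictly decreasing, and $K(s)\to-1$ as $s\to\infty$. Hence $K$ changes sign exactly once, from positive to negative. The next lemma identifies the power weight under which the two parts cancel.

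\begin{lemma}[A zero of the Mellin transform]\label{lem:mellin}
For $0<p<1$,
\begin{equation}\label{eq:mellin}
 \int_0^\infty K(s)s^{-2-p}\,ds=0.
\end{equation}
The function $G(s):=s^{1+p}\int_0^sK(z)z^{-2-p}\,dz$ is positive on $(0,\infty)$, is bounded away from zero on $[1,\infty)$, and satisfies $G\le K/(1-p)$ on $[0,1]$.
\end{lemma}

\begin{proof}
The integral converges absolutely, because $K$ is bounded and $K(s)=O(s^2)$ at zero. For $L>1$, the substitution $s=1/z$ gives
\[
 p(1-p)\int_{1/L}^\infty K(s)s^{-2-p}\,ds
 =\frac{2L^{p+3}}{p+3}-\frac{p(1-p)L^{p+1}}{p+1}-\int_{-L}^Lz^2|1+z|^p\,dz .
\]
The last integral equals
\[
 \int_0^{L+1}(y-1)^2y^p\,dy+\int_0^{L-1}(y+1)^2y^p\,dy,
\]
which is a linear combination of $(L\pm1)^{p+l}$, $l=1,2,3$. The whole right-hand side therefore has the form $L^{p+3}f(1/L)$, where $f$ is analytic in the unit disk. It has a finite limit as $L\to\infty$, so the Taylor coefficients of $f$ of orders $0,1,2,3$ vanish. It is then $O(L^{p-1})$, which proves \eqref{eq:mellin}.

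By \eqref{eq:mellin}, we also have $G(s)=-s^{1+p}\int_s^\infty K(z)z^{-2-p}\,dz$. The first formula for $G$ shows that $G>0$ up to the sign change of $K$. The second shows that $G>0$ beyond it, and that $G(s)\to1/(1+p)$ as $s\to\infty$. Finally, \eqref{eq:K-series} gives $G(s)=\sum_{l\ge1}\kappa_ls^{2l}/(2l-1-p)$ on $[0,1]$.
\end{proof}

\begin{proposition}[Curvature along a line]\label{prop:line}
Let $A$, $b$, and $\lambda>0$ be arbitrary, and let $x\ne0$ be a global minimizer of $F_\lambda$. For $h\ne0$ supported in $S$, put $u_i=h_i/x_i$ and $U=\max_{i\in S}|u_i|$. Then
\begin{align}
 h\T Hh&\ge\frac{U^2}6\sum_{i:\,|u_i|=U}w_i,\label{eq:line1}\\
 \sum_{i:\,|u_i|\ge\varrho}d_ih_i^2&\le C_p\,(U/\varrho)^{1+p}\,h\T Hh
 \qquad(\varrho>0),\label{eq:line2}
\end{align}
where $C_p$ depends only on $p$.
\end{proposition}

\begin{proof}
Write $\theta=h\T Hh$ and note that $d_ih_i^2=w_iu_i^2$. For $t>0$, define
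\[
 X(t):=\sum_{i\in S}w_iu_i^2K(t|u_i|),\qquad
 Y(t):=\sum_{i\in S}w_iu_i^2G(t|u_i|).
\]
Adding \eqref{eq:expand} for $th$ and $-th$ shows that $X(t)\le\theta$ for every $t>0$. At $t=1/U$, all terms of $X(t)$ are nonnegative, and $K(1)\ge\frac16$. This proves \eqref{eq:line1}.

By the definition of $G$,
\[
 \frac d{dt}\bigl(t^{-1-p}Y(t)\bigr)=t^{-2-p}X(t)\le t^{-2-p}\theta .
\]
Lemma~\ref{lem:mellin} gives $Y(1/U)\le X(1/U)/(1-p)\le\theta/(1-p)$. Integrating from $1/U$, we obtain
\[
 Y(t)\le\Bigl(\frac1{1-p}+\frac1{1+p}\Bigr)(tU)^{1+p}\theta\qquad(t\ge1/U).
\]
For $\varrho\le U$, take $t=1/\varrho$ and use that $G\ge0$ everywhere and $\inf_{[1,\infty)}G>0$. For $\varrho>U$, the sum in \eqref{eq:line2} is empty.
\end{proof}

In the Gaussian model these inequalities take the following form.

\begin{corollary}\label{cor:line}
Under Assumption~\ref{ass:model} and on $\mathcal E_0$, let $x\ne0$ be a global minimizer. For every unit vector $h$ supported in $S$, with $U=\max_{i\in S}|h_i/x_i|$,
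\begin{equation}\label{eq:two-sided}
 h\T Hh\ge cU^2\qquad\text{and}\qquad h\T Hh\ge c\,(\sqrt n\,U)^{-(1+p)}.
\end{equation}
Consequently, $H\succ0$, $(H^{-1})_{ii}\le Cx_i^2$ for $i\in S$, and $\tr H^{-2}\le Cn$.
\end{corollary}

\begin{proof}
By Lemma~\ref{lem:apriori}, $w_i\ge c$ and $\sum_iw_i\le Cn$. The first inequality therefore follows from \eqref{eq:line1}. It gives $H\succ0$ and $(H^{-1})_{ii}=\max_{h\ne0}h_i^2/(h\T Hh)\le Cx_i^2$.

Next, Lemma~\ref{lem:apriori}(iii) and \eqref{eq:line2} give
\[
 c\le h\T(Q+D)h=h\T Hh+2h\T Dh
 \le Cn\varrho^2+C\bigl(1+(U/\varrho)^{1+p}\bigr)h\T Hh .
\]
Take $\varrho$ to be a small constant multiple of $n^{-1/2}$. Since $1=\|h\|\le U\|x\|\le C\sqrt n\,U$, this proves the second inequality.

Finally, let $V$ be the span of the first $j$ eigenvectors of $H$. At a vertex of the $j$-dimensional polytope $\{h\in V:|h_i|\le|x_i|\text{ for all }i\in S\}$, at least $j$ constraints are active. Hence $V$ contains a unit vector $h$ with $|h_i/x_i|=U$ for at least $j$ indices. For this vector, \eqref{eq:line1} gives $U^2\le C\theta_j/j$, and \eqref{eq:two-sided} then gives $\theta_j\ge c(n\theta_j/j)^{-(1+p)/2}$. Thus $\theta_j\ge c(j/n)^\sigma$, with $\sigma$ as in \eqref{eq:sigma}. Because $2\sigma<1$, it follows that $\sum_j\theta_j^{-2}\le Cn$.
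\end{proof}

\section{Three Estimates for Gaussian Designs}\label{sec:gauss}

Assumption~\ref{ass:model} is in force throughout this section. The support $S$ and the matrix $D$ depend on $A$ through a nonconvex optimization problem, so results for a fixed diagonal perturbation of a Wishart matrix do not apply directly to $H$. The first estimate avoids this difficulty by holding for all diagonal perturbations at once. The second and third use the optimality of $x$.

\subsection{Entries of the Resolvent}

\begin{lemma}[Uniform resolvent estimate]\label{lem:resolvent}
For $\eta,\eps\in(0,1)$, there is an integer $\ell$, depending only on $\eta,\eps,B$, such that the following holds with high probability. Let $S$ be any nonempty index set, let $Q=A_S\T A_S$, and let $\Delta$ be any diagonal matrix with $\|\Delta\|\le1$ and $Q-\Delta\succeq\eta\Id$. Put
\[
 R=(Q-\Delta)^{-1},\qquad \omega=1-\frac1m\tr(RQ),\qquad
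 Z=R(\omega\Id-\Delta)-\Id .
\]
Then fewer than $\ell$ entries of $Z$ have modulus greater than $\eps$.
\end{lemma}

\begin{proof}
We may assume that $\|A\|\le C_0$. Round the entries of $\Delta$ down to multiples of $1/N$. This preserves the hypotheses and changes $Z$ by at most $C_\eta/N$ in norm. Fix an integer $N\ge2C_\eta/\eps$. It suffices to prove the claim, with $\eps/2$ in place of $\eps$, for the at most $(2N+2)^n$ rounded pairs $(S,\Delta)$.

Fix such a pair and a set $E\subset S$ with $|E|\le2\ell$, and let $J=S\setminus E$. If $\|A_J\|\le C_0$ and $A_J\T A_J-\Delta_J\succeq\eta\Id$, define
\[
 M=\Id-A_J(A_J\T A_J-\Delta_J)^{-1}A_J\T ;
\]
otherwise set $M=0$. Then $M$ is independent of $A_E$, and $\|M\|\le C_\eta$. Choose $t\ge1$, depending on $N$ and $B$ but not on $\ell$, so that $(2N+2)^ne^{-cmt}\le e^{-n}$ for the constant $c$ in (G4). By (G4), the inequality
\begin{equation}\label{eq:frob}
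 \bigl\|A_E\T MA_E-m^{-1}(\tr M)\Id\bigr\|_F\le tC_\eta
\end{equation}
holds for all choices of $(S,\Delta,E)$, except with probability $2\cdot5^{4\ell^2}(n+1)^{2\ell}e^{-n}$.

Suppose now that $Q-\Delta\succeq\eta\Id$. The Schur complement formula gives $(R_{EE})^{-1}=A_E\T MA_E-\Delta_E$, and therefore
\[
 Z_{EE}=R_{EE}\bigl(\omega\Id-A_E\T MA_E\bigr).
\]
The matrix $R$ differs from $(A_J\T A_J-\Delta_J)^{-1}$, extended by zero, by a matrix of rank at most $2\ell$ and norm at most $2/\eta$. Hence $|\omega-m^{-1}\tr M|\le C_\eta\ell/m$. For large $n$, \eqref{eq:frob} now yields $\|Z_{EE}\|_F\le(tC_\eta+1)/\eta$. This bound does not depend on $\ell$. Any $\ell$ entries of $Z$ lie in some block $Z_{EE}$ with $|E|\le2\ell$, so it suffices to take $\ell>4(tC_\eta+1)^2/(\eta\eps)^2$.
\end{proof}

Since $RQ=\Id+R\Delta$, the quantities in Lemma~\ref{lem:resolvent} also satisfy the identity
\begin{equation}\label{eq:traceZ}
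 \frac1m\tr Z=\omega\Bigl(1+\frac1m\tr R\Bigr)-1 .
\end{equation}

\subsection{Entropy of the Near-Optimal Set}

With the constants of Lemma~\ref{lem:apriori}, define
\[
 \mathcal X:=\{y\in\R^n:\|y-x^0\|\le C_1\sqrt n\},\qquad
 \Phi_\lambda:=\min_{y\in\mathcal X}F_\lambda(y),
\]
and, for a real level $z$,
\[
 \mathcal N_\lambda(z):=\{y\in\mathcal X:F_\lambda(y)\le z,\ \|r(y)\|\ge c_1\sqrt n\}.
\]

\begin{lemma}[Covering the near-minimizers]\label{lem:entropy}
Fix $\lambda\in[B^{-1},B]$ and $\delta\in(0,1)$. With high probability, the set $\mathcal N_\lambda(\Phi_\lambda+\delta n)$ can be covered by at most $e^{C\sqrt\delta\,n}$ open balls of radius $C\delta^{1/4}\sqrt n$. The constant $C$ does not depend on $\delta$ or $\lambda$.
\end{lemma}

\begin{proof}
Denote the set by $\mathcal N$; there is nothing to prove when it is empty. To display the dependence on the design, write
\[
 F(y;A)=\tfrac12\|A(y-x^0)-\xi\|^2+\lambda\|y\|_p^p,\qquad
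 \Phi(A)=\min_{y\in\mathcal X}F(y;A).
\]
Let $A'$ be an independent copy of $A$, and put $t=\sqrt\delta$ and $A_t=A\cos t-A'\sin t$. Then $A_t$ has the same law as $A$. The function $\sqrt{\Phi(A)}$ is $C$-Lipschitz in the standard Gaussian matrix $\sqrt m\,A$. Hence, by (G1), with high probability
\[
 \|A\|\le C_0,\qquad\|A'\|\le C_0,\qquad \Phi(A_t)\ge\Phi(A)-\delta n .
\]
On this event, expanding the square gives
\[
 F(y;A_t)\le F(y;A)-\sin t\,\langle r(y),A'(y-x^0)\rangle+Ct^2n\qquad(y\in\mathcal X).
\]
For $y\in\mathcal N$, the left-hand side is at least $\Phi(A)-\delta n$, while $F(y;A)\le\Phi(A)+\delta n$. Therefore
\begin{equation}\label{eq:width}
 \sup_{y\in\mathcal N}\,\langle r(y),A'(y-x^0)\rangle\le C\sqrt\delta\,n .
\end{equation}

By Markov's inequality, with high probability over $A$, the conditional probability of \eqref{eq:width} is at least $\frac12$. Fix such an $A$ with $\|A\|\le C_0$. The supremum in \eqref{eq:width} is $C\sqrt n$-Lipschitz in $\sqrt m\,A'$. By (G1), its conditional mean is thus at most $C\sqrt\delta\,n$ for large $n$.

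The $L^2$ distance between the variables indexed by $y$ and $y'$ is $m^{-1/2}\|V(y)-V(y')\|_F$, where $V(y):=r(y)(y-x^0)\T$. By (G2), a maximal $\delta^{1/4}n$-separated subset of $V(\mathcal N)$ has at most $e^{C\sqrt\delta\,n}$ elements. For each $y\in\mathcal N$, one of these elements $V(y')$ satisfies $\|V(y)-V(y')\|_F\le\delta^{1/4}n$. Multiplying on the left by $r(y)\T/\|r(y)\|^2$ gives
\[
 \|(y-x^0)-s(y'-x^0)\|\le c_1^{-1}\delta^{1/4}\sqrt n,\qquad
 s:=\frac{\langle r(y),r(y')\rangle}{\|r(y)\|^2}\in[-C,C].
\]
Rounding $s$ to a grid of mesh $\delta^{1/4}$ produces the required centers.
\end{proof}

\subsection{Eigenvectors on Small Sets of Coordinates}

For $\gamma\in(0,1)$ and a nonzero global minimizer, define
\[
 f_\gamma(t):=\frac1{\max\{t,\gamma\}},\qquad
 \omega_\gamma:=1-\frac1m\tr\bigl(f_\gamma(H)Q\bigr).
\]
In the next lemma, the set $I$ may depend on $A$ in any way.

\begin{lemma}[Removing a set of columns]\label{lem:cavity}
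There is a constant $\delta_0>0$ such that, for fixed $\delta\in(0,\delta_0)$ and $\gamma\in(0,1)$, the following holds with high probability. Let $\lambda\in[B^{-1},B]$ be arbitrary, and let $x$ be a global minimizer of $F_\lambda$ with $k>\eps_0n$. Suppose that $H$ has at most $\delta n$ eigenvalues below $2\gamma$, and that $I\subset S$ satisfies
\begin{equation}\label{eq:smallI}
 |I|+\|x_I\|^2+\|x^0_I\|^2\le\delta n .
\end{equation}
Then every unit vector $v$ with $Hv=\theta v$ satisfies
\begin{equation}\label{eq:cavity}
 \|(D_I-\omega_\gamma\Id)v_I\|\le C_\gamma\Bigl(\delta^{1/4}\sqrt{\log(1/\delta)}+\theta\Bigr),
\end{equation}
where $C_\gamma$ does not depend on $\delta$.
\end{lemma}

\begin{proof}
Put $\zeta=\sqrt\delta$ and $\Lambda=\zeta\log(1/\zeta)$. We take $\delta_0$ small enough that $\delta<\eps_0$ and $\zeta\le\Lambda\le1$, and we work on $\mathcal E_0$.

\smallskip
\textit{(i) A short list that does not depend on $A_I$.}
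Fix a finite grid of mesh at most $\delta$ in $[B^{-1},B]$. Consider a deterministic set $I$ with $|I|\le\delta n$, a grid point $\lambda'$, and an integer $z\in[0,Cn]$. If $y_I=x^0_I$, then $r(y)=A(y-x^0)-\xi$ does not involve $A_I$. Hence the compact set
\begin{equation}\label{eq:slice}
 \{y\in\mathcal N_{\lambda'}(z):y_I=x^0_I\}
\end{equation}
is determined by $A_{I^c}$. If it can be covered by at most $e^{C_2\zeta n}$ open balls of radius $C_2\sqrt{\zeta n}$ with rational centers, take the first such cover in a fixed enumeration. The constant $C_2$ is chosen below. Let $\mathcal L_I$ be the list of all pairs $(\lambda',y')$ in which $y'$ is a center obtained in this way for some $z$. Then $\mathcal L_I$ is a function of $A_{I^c}$, and it has at most $e^{C\zeta n}$ entries for large $n$.

We claim that, with high probability, for all $\lambda$, $x$, and $I$ as in the statement there is $(\lambda',y')\in\mathcal L_I$ with
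\begin{equation}\label{eq:list}
 |\lambda-\lambda'|\le\delta,\qquad \|x-y'\|^2\le C\zeta n .
\end{equation}
Let $y$ agree with $x^0$ on $I$ and with $x$ elsewhere. Then $y\in\mathcal X$ and $\|y-x\|^2\le2\delta n$. By Lemma~\ref{lem:apriori}(iv), $\|r(y)\|\ge c_1\sqrt n$ if $\delta_0$ is small. By \eqref{eq:stat}, $|a_i\T r(x)|\le C$ on $S$. Together with \eqref{eq:smallI}, this gives
\[
 F_\lambda(y)-F_\lambda(x)\le C\sqrt{|I|}\,\|y-x\|+\tfrac12C_0^2\|y-x\|^2+\lambda\|x^0_I\|_p^p\le C\delta n .
\]
Let $\lambda'$ be a grid point nearest to $\lambda$. Since $|F_\lambda-F_{\lambda'}|\le C\delta n$ on $\mathcal X$, the integer $z=\lceil F_{\lambda'}(y)\rceil$ satisfies $z\le\Phi_{\lambda'}+C_3\delta n$ for a constant $C_3$. The set \eqref{eq:slice} therefore contains $y$ and is contained in $\mathcal N_{\lambda'}(\Phi_{\lambda'}+C_3\delta n)$. Require $C_3\delta_0<1$, and apply Lemma~\ref{lem:entropy} with $C_3\delta$ at each grid point. For a suitable $C_2$, the cover exists and \eqref{eq:list} follows. Note that this step needs no union bound over $I$.

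\smallskip
\textit{(ii) An approximate Hessian.}
Let $J=S\setminus I$, and define
\[
 D'=\lambda'p(1-p)\diag\bigl(\max\{|y'_i|,\rho\}^{p-2}\bigr)_{i\in J},\qquad
 H'=A_J\T A_J-D'.
\]
Let $P$ be the spectral projector of $H'$ for the interval $(-\infty,\gamma)$, and put
\[
 R'=f_\gamma(H')(\Id-P),\qquad M=\Id-A_JR'A_J\T,\qquad \omega'=\frac1m\tr M .
\]
Then $R'H'=\Id-P$, $\|R'\|\le1/\gamma$, and $\|M\|\le C_\gamma$. All of these objects are determined by $A_{I^c}$, $(\lambda',y')$, and $J$.

The entries of $x$ are either zero or at least $\rho$ in modulus. Hence \eqref{eq:list} implies that
\begin{equation}\label{eq:J}
 J\text{ differs from }\{i:|y'_i|\ge\rho/2\}\text{ in at most }C\zeta n\text{ indices}.
\end{equation}
The map $t\mapsto\max\{|t|,\rho\}^{p-2}$ is bounded and Lipschitz, so \eqref{eq:list} also gives
\begin{equation}\label{eq:DD}
 \|D_J-D'\|\le C,\qquad \|D_J-D'\|_F^2\le C\zeta n .
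\end{equation}
By interlacing, $H_{JJ}$ has at most $\delta n$ eigenvalues below $2\gamma$. The Hoffman--Wielandt inequality and \eqref{eq:DD} then give
\begin{equation}\label{eq:rank}
 \rank P\le\delta n+C\zeta n/\gamma^2\le C_\gamma\zeta n .
\end{equation}

We next compare $\omega'$ with $\omega_\gamma$. After extension by zero to $S\times S$, the matrices $H'$ and $A_J\T A_J$ differ from $H$ and $Q$ by at most $C\sqrt{\zeta n}$ in Frobenius norm. Since $f_\gamma$ is $\gamma^{-2}$-Lipschitz, $\|f_\gamma(X)-f_\gamma(Y)\|_F\le\gamma^{-2}\|X-Y\|_F$ for symmetric $X$ and $Y$. The Cauchy--Schwarz inequality and \eqref{eq:rank} now yield
\begin{equation}\label{eq:omega-close}
 |\omega'-\omega_\gamma|\le C_\gamma\sqrt\zeta .
\end{equation}

\smallskip
\textit{(iii) Revealing the columns in $I$.}
Fix a deterministic $I$ with $|I|\le\delta n$, and condition on $A_{I^c}$ with $\|A_{I^c}\|\le C_0$. Consider all $(\lambda',y')\in\mathcal L_I$, all $J\subset I^c$ for which \eqref{eq:J} and \eqref{eq:rank} hold, and all $T\subset J$ with $|T|\le\lceil\zeta n\rceil$. There are at most $e^{C\Lambda n}$ such choices, and there are at most $e^{C\Lambda n}$ sets $I$. Let $\Pi_T$ be the coordinate projector onto $T$. The matrix $A_I$ is independent of $M$, $A_JP$, and $A_JR'\Pi_T$, and the last two matrices have rank at most $C_\gamma\zeta n$.

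Apply (G4) with $t$ a large multiple of $\sqrt\Lambda$, and (G3) with $t$ a large multiple of $\sqrt{\Lambda n}$. A union bound shows that, with high probability,
\begin{equation}\label{eq:reveal}
 \|A_I\T MA_I-\omega'\Id\|+\|A_I\T A_JP\|+\|A_I\T A_JR'\Pi_T\|\le C_\gamma\sqrt\Lambda
\end{equation}
for all of these choices simultaneously. In particular, \eqref{eq:reveal} holds for the choice made in (i) and (ii).

\smallskip
\textit{(iv) The eigenvalue equation.}
Put $e=(D_J-D')v_J$. The rows of $Hv=\theta v$ indexed by $J$ read
\[
 H'v_J=e+\theta v_J-A_J\T A_Iv_I .
\]
Multiplying by $R'$ gives $v_J=Pv_J+R'e+\theta R'v_J-R'A_J\T A_Iv_I$. We substitute this into the rows indexed by $I$ and obtain
\begin{equation}\label{eq:rowsI}
 D_Iv_I=A_I\T MA_Iv_I+A_I\T A_JPv_J+A_I\T A_JR'e+\theta\bigl(A_I\T A_JR'v_J-v_I\bigr).
\end{equation}
By \eqref{eq:DD}, $\|e\|\le C$ and $\|e\|_1\le\|D_J-D'\|_F\|v_J\|\le C\sqrt{\zeta n}$. Sort the entries of $e$ by decreasing modulus and split them into consecutive blocks $T_1,T_2,\dots$ of size $\lceil\zeta n\rceil$, the last possibly smaller. Then
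\[
 \sum_l\|e_{T_l}\|\le\|e\|+\frac{\|e\|_1}{\sqrt{\zeta n}}\le C,
\]
so \eqref{eq:reveal} gives $\|A_I\T A_JR'e\|\le C_\gamma\sqrt\Lambda$. The first two terms in \eqref{eq:rowsI} are controlled directly by \eqref{eq:reveal}, and the last has norm at most $C_\gamma\theta$. Hence $\|(D_I-\omega'\Id)v_I\|\le C_\gamma(\sqrt\Lambda+\theta)$. Combining this with \eqref{eq:omega-close} proves \eqref{eq:cavity}.
\end{proof}

\section{Uniform Conditioning of Global Minimizers}\label{sec:main}

The rest of the argument is deterministic. List as $\mathcal E_1,\mathcal E_2,\dots$ the conclusions of Lemmas~\ref{lem:resolvent} and~\ref{lem:cavity} for all admissible rational values of $(\eta,\eps)$ and $(\delta,\gamma)$. Each $\mathcal E_j$ has high probability.

An \emph{instance} consists of data $(m,n,x^0,\xi,\lambda)$ as in Assumption~\ref{ass:model}, a realization of $A$, and a nonzero global minimizer $x$. We call a sequence of instances \emph{regular} if $n\to\infty$ and each of $\mathcal E_0,\mathcal E_1,\dots$ holds for all but finitely many of its members. The index of the sequence is suppressed. We first show that all but $o(n)$ eigenvalues stay away from zero.

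\begin{proposition}[Gap in the bulk of the spectrum]\label{prop:bulk}
Every regular sequence has a subsequence for which there are $\omega_0>0$, $c_*\in(0,\omega_0/2]$, and a rational $\gamma\in(0,1)$ with the following properties.
\begin{enumerate}
\item[(i)] The set $E:=\{i\in S:d_i>\omega_0-c_*\}$ has bounded cardinality.
\item[(ii)] $H$ has $o(n)$ eigenvalues below $2\gamma$.
\item[(iii)] $\omega_\gamma\to\omega_0$.
\end{enumerate}
\end{proposition}

\begin{proof}
Give mass $1/m$ to each eigenvalue $\theta_j$, and likewise to each $d_i$. These two measures have bounded mass and lie in a fixed compact subset of $[0,\infty)$. Pass to a subsequence along which they converge weakly to $\mu$ and $\pi$, respectively. By Corollary~\ref{cor:line} and lower semicontinuity,
\begin{equation}\label{eq:second-moment}
 \int t^{-2}\,d\mu(t)<\infty .
\end{equation}
For $\eta\ge0$, define
\[
 s(\eta):=\int\frac{d\mu(t)}{t+\eta},\qquad
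 \omega(\eta):=\frac1{1+s(\eta)},\qquad \omega_0:=\omega(0)>0 .
\]
By \eqref{eq:second-moment}, $0\le\omega(\eta)-\omega_0=O(\eta)$ as $\eta\downarrow0$.

Fix a rational $\eta\in(0,1)$ and apply Lemma~\ref{lem:resolvent} with $\Delta=D-\eta\Id$. Write $R=(H+\eta\Id)^{-1}$ and $\widehat\omega(\eta)=1-m^{-1}\tr(RQ)$. The diagonal entries of $Z$ are
\begin{equation}\label{eq:Zii}
 Z_{ii}=R_{ii}\bigl(\widehat\omega(\eta)+\eta-d_i\bigr)-1 .
\end{equation}
They are bounded, and for each $\eps>0$ only boundedly many exceed $\eps$ in modulus. Hence $m^{-1}\sum_i|Z_{ii}|\to0$. Since $m^{-1}\tr R\to s(\eta)$, identity \eqref{eq:traceZ} gives $\widehat\omega(\eta)\to\omega(\eta)$.

\smallskip
\textit{Proof of (i).}
If $d_i\ge\omega_0/2$, then $|x_i|$ is bounded. Corollary~\ref{cor:line} therefore gives $0<R_{ii}\le(H^{-1})_{ii}\le C_*$, with $C_*$ independent of $\eta$. For all but boundedly many of these indices we have $|Z_{ii}|\le\frac12$, and then \eqref{eq:Zii} gives
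\[
 d_i\le\widehat\omega(\eta)+\eta-\frac1{2C_*}.
\]
Choose $\eta$ so small that $\omega(\eta)+\eta<\omega_0+1/(4C_*)$. This proves (i) with $c_*=\min\{\omega_0/2,1/(4C_*)\}$.

\smallskip
\textit{Proof of (ii).}
By (i), $\pi$ is supported in $[0,\omega_0-c_*]$. Thus
\[
 g(z):=\int\frac{d\pi(t)}{z-t}\qquad\text{and}\qquad
 \psi(z):=z-\frac1{1+g(z)}
\]
are analytic near $\omega_0$ and real on the real axis. Solve \eqref{eq:Zii} for $R_{ii}$, sum over $i\notin E$, divide by $m$, and pass to the limit. With $z(\eta):=\omega(\eta)+\eta$, this yields
\[
 s(\eta)=g(z(\eta)),\qquad \psi(z(\eta))=\eta,
\]
first for rational $\eta\in(0,1)$ and then, by continuity, for all $\eta\in[0,1)$. Because $z(\eta)-\omega_0=O(\eta)$, the second equation forces $\psi'(\omega_0)\ne0$. Hence $\psi$ has an analytic inverse near zero, and $s=g\circ\psi^{-1}$ extends analytically to a disk centered at zero, with real values on the real axis. By the Stieltjes inversion formula, $\mu$ has no mass in a neighborhood of zero. Any sufficiently small rational $\gamma$ then satisfies (ii).

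\smallskip
\textit{Proof of (iii).}
For rational $\eta\in(0,1)$, part (ii) gives
\[
 |\omega_\gamma-\widehat\omega(\eta)|
 \le\frac{\|Q\|}m\sum_{j=1}^k\Bigl|f_\gamma(\theta_j)-\frac1{\theta_j+\eta}\Bigr|
 \le\frac{C\eta}{\gamma^2}+o(1).
\]
Let $n\to\infty$ and then $\eta\downarrow0$.
\end{proof}

Proposition~\ref{prop:bulk} leaves room for a few eigenvalues that tend to zero. These are excluded by the comparison of exponents described in the introduction.

\begin{theorem}[Uniform conditioning for Gaussian designs]\label{thm:main}
Under Assumption~\ref{ass:model}, there are constants $c,C>0$, depending only on $p,q,B$, such that the following holds with probability at least $1-Ce^{-cn}$. For every $\lambda\in[B^{-1},B]$ and every nonzero global minimizer $x$ of $F_\lambda$, with support $S$,
\[
 c\,\Id\preceq A_S\T A_S-\lambda p(1-p)\diag\bigl(|x_i|^{p-2}\bigr)_{i\in S}\preceq C\,\Id .
\]
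\end{theorem}

\begin{proof}
The upper bound holds on $\mathcal E_0$. For the lower bound, it suffices to find an integer $j\ge1$ such that $\theta_1\ge1/j$ for every instance with $n\ge j$ that satisfies $\mathcal E_0,\dots,\mathcal E_j$. Indeed, a finite intersection of these events has high probability.

If no such $j$ exists, then there is a regular sequence with $\theta_1\to0$. By Lemma~\ref{lem:apriori}(iv), eventually $k>\eps_0n$. Pass to the subsequence of Proposition~\ref{prop:bulk}, and let $v$ be a unit eigenvector for $\theta_1$. The hypothesis on $q$ is equivalent to $\sigma<\frac12-\frac1q$, so we may fix
\[
 \beta\in\Bigl(\sigma,\ \frac12-\frac1q\Bigr).
\]
For a large fixed number $L\ge1$, put
\[
 I:=\Bigl\{i\in S:\ |v_i|>\frac{L|x_i|}{\sqrt n}\Bigr\},
\]
and pass to a further subsequence along which $\|v_I\|^2$ converges to some $\nu\in[0,1]$. In the rest of the proof, constants may depend on $\beta$ and on the numbers in Proposition~\ref{prop:bulk}, but not on $L$.

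\smallskip
\textit{(i) Lower bound for $\nu$.}
Suppose that $\|v_I\|^2\le\frac12$, and let $h=(v-v_I)/\|v-v_I\|$. Then $\max_i|h_i/x_i|\le\sqrt2\,L/\sqrt n$. Since $0\preceq H\preceq C\,\Id$, we also have $h\T Hh\le C(\theta_1+\|v_I\|^2)$. The second inequality in \eqref{eq:two-sided} therefore gives $\theta_1+\|v_I\|^2\ge cL^{-(1+p)}$. The same bound is trivial if $\|v_I\|^2>\frac12$. In the limit,
\begin{equation}\label{eq:nu-lower}
 \nu\ge cL^{-(1+p)} .
\end{equation}

\smallskip
\textit{(ii) Upper bound for $\nu$.}
The definition of $I$, Lemma~\ref{lem:apriori}(i), and H\"older's inequality give
\[
 \|x_I\|^2\le\frac{n\|v_I\|^2}{L^2},\qquad
 |I|\le\frac{\|x_I\|^2}{\rho^2},\qquad
 \|x^0_I\|^2\le B^2n\Bigl(\frac{|I|}n\Bigr)^{1-2/q}.
\]
Since $\nu>0$, condition \eqref{eq:smallI} eventually holds with a fixed rational $\delta$ between $C(\nu/L^2)^{1-2/q}$ and twice that number. If $L$ is large, then $\delta<\delta_0$. By Proposition~\ref{prop:bulk}(ii), the remaining hypothesis of Lemma~\ref{lem:cavity} also holds eventually.

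On $I\setminus E$ we have $\omega_\gamma-d_i\ge c_*-o(1)$, by parts (i) and (iii) of that proposition. Thus \eqref{eq:cavity} gives
\[
 \|v_{I\setminus E}\|^2\le C\sqrt\delta\,\log(1/\delta)+o(1).
\]
On $E$ we have $d_i\ge\omega_0/2$, so $|x_i|\le C$. The first inequality in \eqref{eq:two-sided} then gives $v_i^2\le C\theta_1$ for $i\in E$. Since $|E|$ is bounded, $\|v_E\|\to0$. It follows that
\[
 \nu\le C\sqrt\delta\,\log(1/\delta)\le C(\nu/L^2)^\beta,
\]
where the last step uses $\beta<\frac12-\frac1q$. Equivalently,
\begin{equation}\label{eq:nu-upper}
 \nu\le CL^{-2\beta/(1-\beta)} .
\end{equation}

Finally, $2\beta/(1-\beta)>2\sigma/(1-\sigma)=1+p$. Hence \eqref{eq:nu-lower} and \eqref{eq:nu-upper} contradict each other for large $L$.
\end{proof}

\section{Sensitivity, Proximal Gradient, and Deterministic Designs}\label{sec:cons}

\subsection{Recovering the Scalar Sensitivity Bound}

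Because $H\succ0$, equation \eqref{eq:stat} defines a smooth local branch $b\mapsto x(b)$ through each nonzero global minimizer, with $\partial x_S/\partial b=H^{-1}A_S\T$. Theorem~\ref{thm:main} bounds the norm of this derivative independently of the dimension. Define
\[
 \df:=\tr(A_SH^{-1}A_S\T),\qquad \omega:=1-\frac{\df}m .
\]
Thus $\df$ is the divergence of the fitted values $Ax(b)$ along the branch. It does not include the effect of jumps between branches. For an orthogonal design, \eqref{eq:scalar-cond} gives $k\le\df\le k/(1-p/2)$. The same constants reappear for Gaussian designs.

\begin{theorem}[Scalar structure of the active coordinates]\label{thm:scalar}
Under Assumption~\ref{ass:model}, fix $\eps>0$. With high probability, for every $\lambda\in[B^{-1},B]$ and every nonzero global minimizer, we have $\omega\ge c$, and all but $C_\eps$ indices $i\in S$ satisfy
\begin{equation}\label{eq:renorm}
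 d_i\le\Bigl(\frac p2+\eps\Bigr)\omega,\qquad
 \bigl|(H^{-1})_{ii}(\omega-d_i)-1\bigr|\le\eps .
\end{equation}
Moreover,
\[
 k\le\df\le\Bigl(\frac1{1-p/2}+\eps\Bigr)k+C_\eps .
\]
\end{theorem}

\begin{proof}
It suffices to prove the assertions for small $\eps$, with $C\eps$ in place of $\eps$. By Theorem~\ref{thm:main}, Lemma~\ref{lem:resolvent} applies with $\Delta=D$ and a constant $\eta$. Here $R=H^{-1}$ and $\|R\|+\|Z\|\le C$. Since $Q\succ0$, we have $k\le m$, and so $|\tr Z|\le\eps m+C\ell$. Identity \eqref{eq:traceZ} now gives $\omega\ge c$ for large $n$.

For all but $\ell$ indices $i$, every entry in column $i$ of $Z$ has modulus at most $\eps$. Fix such an $i$. The vector $g=(\omega-d_i)Re_i$ satisfies
\[
 |g_i-1|\le\eps,\qquad |g_j|\le\eps\quad(j\ne i),\qquad \|g\|\le C .
\]
This contains the second inequality in \eqref{eq:renorm}. For the first, we may assume that $d_i\ge p\omega/2$, so that $\rho\le|x_i|\le C$. Take $h=-x_ig/g_i$, for which $h_i=-x_i$ and $h\T Hh=x_i^2(\omega-d_i)/g_i$. For $j\ne i$ we have $|h_j/x_j|\le C\eps$, and hence $|w_j\chi(h_j/x_j)|\le C\eps h_j^2$. Global optimality and \eqref{eq:expand} give
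\[
 0\le\frac{x_i^2(\omega-d_i)}{2g_i}-d_ix_i^2\Bigl(\frac1p-\frac12\Bigr)+C\eps .
\]
Therefore $d_i\le p\omega/2+C\eps$, which proves \eqref{eq:renorm}.

Finally, $\df=\tr(RQ)=\sum_{i\in S}(1+d_iR_{ii})$. Every term lies in $[1,C]$. For the indices just considered, the term is at most $1+(1+\eps)d_i/(\omega-d_i)\le1/(1-p/2)+C\eps$.
\end{proof}

The inequality $d_i\le p\omega/2$ is equivalent to $|x_i|\ge\rho_{p,\lambda/\omega}$. Thus, up to the stated errors, the nonzero coordinates lie on the active branch of the scalar proximity operator with parameter $\lambda/\omega$, and $\omega(H^{-1})_{ii}$ is the slope of that branch.

\subsection{Local Convergence of Proximal Gradient}

Let $\alpha=1/(2\|A\|^2)$, and consider the iteration
\begin{equation}\label{eq:pg}
 y_{t+1}\in\prox_{\alpha\lambda\|\cdot\|_p^p}\bigl(y_t-\alpha A\T r(y_t)\bigr).
\end{equation}

\begin{corollary}[Dimension-free local rate]\label{cor:pg}
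Under Assumption~\ref{ass:model}, the following holds with high probability. For every $\lambda\in[B^{-1},B]$, every nonzero global minimizer $x$, and every $y_0$ with $\|y_0-x\|\le c$, the iterates \eqref{eq:pg} satisfy
\[
 \|y_t-x\|\le\sqrt2\,(1-c)^t\|y_0-x\|\qquad(t\ge0).
\]
\end{corollary}

\begin{proof}
On $\mathcal E_0$, $\alpha$ lies between two positive constants. The proximal-gradient model with step $2\alpha$ majorizes $F_\lambda$ and agrees with it at $x$, so $x$ minimizes this model. The scalar thresholds therefore give
\[
 |x_i|\ge2^{1/(2-p)}\rho_{p,\alpha\lambda}\quad(i\in S),\qquad
 \alpha|a_i\T r(x)|\le2^{1/(2-p)-1}\tau_{p,\alpha\lambda}\quad(i\notin S).
\]
By \eqref{eq:stat}, the entries of $x-\alpha A\T r(x)$ thus exceed $\tau_{p,\alpha\lambda}$ in modulus by a fixed margin on $S$. They fall below it by a fixed margin off $S$.

Let $N=\Id-\alpha A\T A$ and $\|e\|_N^2=e\T Ne$, so that $\frac12\Id\preceq N\preceq\Id$. Let $y^+$ be the image of $y$ under \eqref{eq:pg}, and put $e=y-x$ and $e^+=y^+-x$. If $\|e\|$ is below a small constant, then $y^+$ has the sign pattern of $x$, and \eqref{eq:scalar-cond} gives $\|e^+\|\le2\|e\|$. Subtracting the stationarity equations yields $(\Id-\alpha\bar D)e^+_S=(Ne)_S$, where $\bar D$ is the average of $D$ over the segment from $x$ to $y^+$. Hence
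\[
 \|e^+\|_N^2+\alpha\,(e^+_S)\T(Q-\bar D)e^+_S=(e^+)\T Ne .
\]
Since $\|\bar D-D\|\le C\|e^+\|$, Theorem~\ref{thm:main} gives $Q-\bar D\succeq c\,\Id$ when $\|e\|$ is small. Thus $(1+\alpha c)\|e^+\|_N\le\|e\|_N$, and the claim follows by induction.
\end{proof}

\subsection{The Threshold \texorpdfstring{$2/p$}{2/p} for Deterministic Designs}

We now drop Assumption~\ref{ass:model}. For $\kappa\ge1$, let $\vartheta_p(\kappa)$ be the infimum of $\lambda_{\min}(H)/\lambda_{\min}(Q)$ over all dimensions, all $(A,b,\lambda)$, and all nonzero global minimizers for which $Q$ has condition number at most $\kappa$.

\begin{theorem}[Exact condition-number threshold]\label{thm:kappa}
For $0<p<1$ and $\kappa\ge1$,
\[
 \vartheta_p(\kappa)=\max\{1-p\kappa/2,\ 0\}.
\]
\end{theorem}

\begin{proof}
The lower bound follows from \eqref{eq:d-bound} and $H\succeq0$. Since $\vartheta_p$ is nonincreasing, it suffices to prove the upper bound for $\kappa\le2/p$. Fix $d\in(0,p/2)$. In this proof, constants depend only on $p$ and $d$. Put $N=(1-d)/d$ and $N_0=2/p-1$, so that $N>N_0>1$, and define
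\[
 \widetilde\chi(z):=\max_{s\in\R}\Bigl\{\chi(s)-\frac N2(s-z)^2\Bigr\}.
\]
Comparing with $s=0$ and using \eqref{eq:chi-bound}, we see that a maximizer satisfies $|s|\le2N|z|/(N-N_0)$. For small $z$, it therefore satisfies $\chi(s)\le\chi(z)+Cz^2|s-z|$, and so $\widetilde\chi(z)\le\chi(z)+Cz^4$. For all $z$, the bound $\chi(s)\le C-s^2/4$ gives $\widetilde\chi(z)\le C-z^2/8$. Since $\chi(z)+\chi(-z)=O(z^4)$, there is $z_1>0$ such that
\begin{equation}\label{eq:envelope}
 \widetilde\chi(z)+\widetilde\chi(-z)\le
 \begin{cases}Cz^4,&|z|\le z_1,\\ 0,&|z|>z_1.\end{cases}
\end{equation}

Let $v$ have $4^l$ entries equal to $2^{-l}$ and $4^l$ entries equal to $-2^{-l}$, for each $l=1,\dots,L$. Then $\|v\|^2=2L$, and \eqref{eq:envelope} gives
\[
 \sum_i\widetilde\chi(tv_i)\le Ct^2\sum_{l:\,|t|2^{-l}\le z_1}(t2^{-l})^2\le Ct^2
 \qquad(t\in\R),
\]
with $C$ independent of $L$. Let $x$ be the vector of ones, and set
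\[
 Q=\Id-\Bigl(1-\frac1\kappa\Bigr)\frac{vv\T}{\|v\|^2},\quad
 A=Q^{1/2},\quad \lambda=\frac d{p(1-p)},\quad b=Ax+\lambda pA^{-1}x .
\]
Then $Q$ has condition number $\kappa$, the point $x$ satisfies \eqref{eq:stat}, and $d_i=w_i=d$ for all $i$. For any $h$, let $tv$ be its orthogonal projection onto the span of $v$. By \eqref{eq:expand},
\begin{align*}
 F_\lambda(x+h)-F_\lambda(x)
 &=\Bigl(\frac1\kappa-d\Bigr)Lt^2-d\sum_i\Bigl(\chi(h_i)-\frac N2(h_i-tv_i)^2\Bigr)\\
 &\ge\Bigl(\frac1\kappa-d\Bigr)Lt^2-Ct^2 .
\end{align*}
Because $d<p/2\le1/\kappa$, this is nonnegative for large $L$, and $x$ is then a global minimizer. Here $\lambda_{\min}(H)/\lambda_{\min}(Q)=1-d\kappa$. Letting $d\uparrow p/2$ completes the proof.
\end{proof}

\section{Conclusions}\label{sec:concl}

The uniform conditioning of the scalar $\ell_p$ proximity operator does not extend to all well-conditioned designs. It is lost once the condition number of the active Gram matrix is allowed to reach $2/p$. For Gaussian designs under Assumption~\ref{ass:model}, it holds with high probability at every fixed sampling ratio and noise level, along the whole prescribed range of $\lambda$. In that model the global solution may jump, but its reduced Hessian stays uniformly positive definite.

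The lower spectral bound obtained here is not explicit, and the results do not provide a method for finding a global minimizer. The proof uses both the Gaussian distribution of the design and its independence from the signal and noise. We do not know whether the conclusion holds for all $b$ simultaneously, or for other random designs.

\end{document}
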